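\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wE}{\widetilde E}
\newcommand{\proof}{\noindent{\it Proof}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent #1\enspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Intermediate spaces and the continuity of Wiener polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a centered Gaussian probability on a separable Banach space, we determine which Wiener polynomials have a continuous version on some intermediate space, that is, on a compactly embedded separable Banach space of full measure. For a real polynomial this happens if and only if the iterated traces of its even Malliavin derivatives are almost surely bounded. Up to degree three the condition says that the Hessian is of trace class; in degree four this is no longer enough. The proof rests on a two-sided, dimension free extension of the subgaussian comparison theorem to polynomials. As an application we consider the Wick ordered cubic Schr\"odinger equation on $\T^d$, $d\ge2$, with Gaussian data of regularity $s>-\frac12$. The Fourier coefficients of its cubic Picard term are continuous on some intermediate space exactly when $s>-\frac d{4d-2}$.
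\end{abstract}

\noindent{\it AMS subject classification:} 60B11, 60H07, 60E15, 35Q55
\smallskip

\noindent{\it Key words and phrases:} Gaussian probabilities, Wiener chaos, essential continuity, convex order.

\section{Introduction}
Consider the Wiener measure on $E=\mathcal C_0([0,1],\R^2)$. A Wiener integral $\int\phi\,dx$ is usually discontinuous for the sup norm. If $\phi$ is H\"older continuous of order larger than $\frac12$, it becomes continuous on a suitable H\"older space, which still has measure $1$. L\'evy's area behaves differently: Lyons \cite{lyons} and Sugita \cite{sugita92} proved that no Banach space of paths carrying the Wiener measure makes it continuous.

Now let $\mu$ be any centered Gaussian probability on a separable Banach space $E$, with Reproducing Kernel Hilbert Space (RKHS) $\cH$, which we take infinite dimensional. Following Baldi \cite{baldi}, an {\it intermediate space} is a separable Banach space $\wE$ with $\mu(\wE)=1$ and compact embeddings
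$$
E\hookleftarrow\wE\hookleftarrow\cH\ .
$$
Building on Gross \cite{gross}, he shows that such spaces always exist and that each of them contains a smaller one. So there is much freedom, and one may try to fit the space to a given functional. For which functionals can this be done? We give the answer for all Wiener polynomials.

Fix $g_1,g_2,\ldots\in E'$ forming an orthonormal basis of the closure of $E'$ in $L^2(\mu)$, and let $e_i=\int xg_i(x)\,d\mu(x)$ be the corresponding basis of $\cH$. A {\it Wiener polynomial} of degree at most $k$, with values in a separable Banach space $B$, is a limit in $L^1(\mu;B)$ of polynomials of degree at most $k$ in finitely many $g_i$. For $B=\R$ these are the sums of multiple Wiener integrals of order at most $k$. We write $D^rF=(\partial_{i_1}\cdots\partial_{i_r}F)$ for the Malliavin derivatives.

Call a matrix {\it finite} if it has finitely many nonzero entries. For a symmetric $B$-valued tensor $A$ of order $2j$ and finite matrices $U_1,\dots,U_j$ put
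$$
A[U_1,\dots,U_j]=\sum A_{i_1\dots i_{2j}}(U_1)_{i_1i_2}\cdots(U_j)_{i_{2j-1}i_{2j}},\qquad
\|A\|_{\tr}=\sup\big\|A[U_1,\dots,U_j]\big\|\ ,
$$
the supremum being over finite matrices of operator norm at most $1$. For $j=0$ this is the norm of $B$, and for $j=1$, $B=\R$ it is the trace norm. For a finite symmetric matrix $Q$ let
\begin{equation}\label{eq-PQ}
P_QF=\sum_{j\ge0}\frac1{2^jj!}\,D^{2j}F[Q,\dots,Q]\ .
\end{equation}
When $Q\ge0$ this is the average of $F$ over an additional Gaussian noise of covariance $Q$. Finally let $\cQ_0$ be the set of finite matrices with $0\le Q\le I$, and
$$
F^*(x)=\sup_{Q\in\cQ_0}\|P_QF(x)\|\ .
$$

\begin{theorem}\label{main} For a real Wiener polynomial $F$ of degree at most $k$ the following are equivalent.
\step{a)} $F$ has a continuous version on some intermediate space.
\step{b)} $F$ is essentially bounded on an open subset of positive measure of some intermediate space.
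\step{c)} $F^*<\infty$ a.s.
\step{d)} $\|D^{2j}F\|_{\tr}<\infty$ a.s. for $1\le j\le k/2$.
\smallskip

\noindent In particular, for $k\le3$ they hold if and only if $D^2F$ is a.s. of trace class.
\end{theorem}

Theorem \ref{vector} gives the corresponding result for $B$-valued polynomials. For $k=4$ a trace class Hessian does not suffice (Remark \ref{rem-four}).

The question goes back to Sugita \cite{sugita89}, who speaks of {\it essentially continuous} functionals and relates the property to the Hu--Meyer traces of the kernel. The answer is classical in degree one, where there is no condition, and in degree two, where the kernel must be of trace class; necessity there is a theorem of Goodman, see \cite{kuo}. Nualart and Zakai \cite{nz} treat all degrees for one fixed norm, the sup norm on Wiener space. We know of no earlier criterion, in any degree $k\ge3$, that does not involve the unknown norm.

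The main task is to produce a norm from d). This is done by a finite dimensional inequality. Let $G$ be a standard Gaussian vector of $\R^n$, with law $\gamma$. Write $W\preceq G$ if $\E u(W)\le\E u(G)$ for all convex $u$, and call $W$ {\it subgaussian} if $\E\e^{\langle v,W\rangle}\le\e^{|v|^2/2}$ for all $v$. Nothing is assumed about the dependence between the coordinates of $W$.

\begin{theorem}\label{comparison} Let $\Phi:\R^n\to B$ be a polynomial of degree at most $k$. If $W\preceq G$, then
\begin{equation}\label{eq-key}
\E\|\Phi(W)\|\le\E\sup_{0\le Q\le I}\|P_{-Q}\Phi(G)\|\ .
\end{equation}
Moreover the three quantities
$$
\mathcal C=\inf_K\sup_{x\in K}\|\Phi(x)\|,\qquad
\mathcal S=\sup_{W\preceq G}\E\|\Phi(W)\|,\qquad
\mathcal T=\sum_{0\le j\le k/2}\E\|D^{2j}\Phi(G)\|_{\tr}
$$
are equivalent up to factors depending only on $k$. Here $K$ ranges over the closed symmetric convex sets with $\gamma(K)\ge\frac12$. The equivalence persists if the supremum in $\mathcal S$ is taken over all subgaussian $W$.
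\end{theorem}

For linear $\Phi$ the last assertion is Talagrand's subgaussian comparison theorem \cite[Ch.~2]{talagrand}, which we use to deduce it from the others. Theorem \ref{main} does not depend on Talagrand's theorem.

The criterion can be computed in concrete cases. In \S\ref{sec-nls} we apply it to the cubic Picard term of the Wick ordered Schr\"odinger equation on $\T^d$, $d\ge2$, with Gaussian data of regularity $s>-\frac12$, and find the threshold $s=-\frac d{4d-2}$. Before that, \S\ref{sec-motiv} recalls what continuity is good for, \S\ref{sec-main} derives Theorem \ref{main} from Theorem \ref{comparison}, and \S\ref{sec-comp} proves the latter. Examples are collected in \S\ref{sec-rem}.

The proof of \eqref{eq-key} owes much to the recent solution of Talagrand's convexity problem. Lemma \ref{lem-split}, which we reprove, is due to Hua, Song and Tudose \cite{hst}. Bounded martingale representations of Lipschitz images of $G$ are used in that context by Song \cite{song}, and the link between subgaussian vectors and the convex order is due to van Handel \cite{vh}. The new step is to run the backward heat flow along these martingales. The way finite dimensional norms are assembled into a space follows \cite{gross} and \cite{baldi}.

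\section{Motivation: limit theorems by continuity}\label{sec-motiv}
Let $X$ have law $\mu$ and let $f$ be a continuous version of $F$ on an intermediate space $\wE$. The laws of $\ep X$ satisfy the Gaussian Large Deviation Principle in $\wE$. The contraction principle transfers it at once to $f(\ep X)$, with rate function $\inf\{\frac12|h|_\cH^2: f(h)=y\}$.

Continuity also gives an invariance principle that needs no independence. Talagrand's theorem states that
\begin{equation}\label{eq-tal}
(\E q(W)^r)^{1/r}\le C_r\,\E q(G)
\end{equation}
for every subgaussian $W$ in $\R^n$, every seminorm $q$ and every $r\ge1$. Let $W_n$ take values in the span of $e_1,\dots,e_n$. Assume that $cW_n$ is subgaussian for a fixed $c>0$ and that $W_n\to X$ in law in $E$. Apply \eqref{eq-tal} to the norm of a second intermediate space, compactly embedded in $\wE$. It follows that $(W_n)_n$ is tight in $\wE$, and hence that $f(W_n)\to F(X)$ in law, with no correction term.

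\section{Proof of the main result}\label{sec-main}
We denote by $C_k$ constants depending only on $k$. Let $\cH_n={\rm span}(e_1,\dots,e_n)$, identified with $\R^n$, let $\cH_0=\bigcup_{n\ge1}\cH_n$ and $\pi_nx=\sum_{i\le n}g_i(x)e_i$. For $Q\in\cQ_0$ let $Z_Q$ be a centered Gaussian vector of $\cH_0$ with covariance $Q$. We use four standard facts; see \cite{bogachev} for background.

\step{(F1)} If a separable Banach space $E_1$ is continuously embedded in $E$ and $\mu(E_1)=1$, then $\mu$ is a Gaussian probability on $E_1$ with the same RKHS. Thus $\cH\hookrightarrow E_1$ is compact and the norm of $E_1$ has all moments.

\step{(F2)} In such a space the $Z_Q$, $Q\in\cQ_0$, form a tight family with uniformly bounded moments. Indeed, if $Z'$ is an independent Gaussian vector with covariance $I-Q$, then $Z_Q$ is the half sum of $Z_Q+Z'$ and $Z_Q-Z'$, and both have law $\mu$.

\step{(F3)} Let $\Phi$ be a polynomial of degree at most $k$ and $q$ a seminorm. If $\|\Phi\|\le c$ on $\{q\le1\}$, then $\|\Phi(x)\|\le C_kc\,(1+q(x))^k$ for all $x$. This is Lagrange interpolation on the line through $0$ and $x$.

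\step{(F4)} Let $F$ be a Wiener polynomial of degree at most $k$. Then $F_n=\E(F\,|\,g_1,\dots,g_n)$ is a polynomial of degree at most $k$ in $g_1,\dots,g_n$, and this conditional expectation commutes with $\partial_i$ for $i\le n$. Put $F_x(h)=\sum_r\frac1{r!}D^rF(x)(h,\dots,h)$ for $h\in\cH_0$. For a.e. $x$ and every $n$ we have $F(x+h)=F_x(h)$ for a.e. $h\in\cH_n$, and $P_QF(x)=\E F_x(Z_Q)$ for $Q\in\cQ_0$. These properties are clear for polynomials in finitely many variables. They pass to the limit because $\mu$ is quasi-invariant under $\cH$ and $\partial_i$ is $L^1$-bounded on polynomials of degree at most $k$.
\medskip

Let $\cQ$ be the set of all operators $0\le Q\le I$ on $\cH$, with the weak operator topology. It is compact, it is metrized by $\sum_{a,b}2^{-a-b}|Q_{ab}-Q'_{ab}|$, and $\pi_nQ\pi_n\to Q$ uniformly on $\cQ$. In particular $\cQ_0$ is dense.

\begin{theorem}\label{vector} A $B$-valued Wiener polynomial $F$ has a continuous version on some intermediate space if and only if, for a.e. $x$, the map $Q\mapsto P_QF(x)$ extends from $\cQ_0$ to a continuous map $\cQ\to B$.
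\end{theorem}

\proof. Let $F$ have degree at most $k$. The lemmas that we quote are proved at the end of the section.

\step{a)} Necessity. Let $f$ be a continuous version on $\wE$. By (F4) and continuity, for a.e. $x$ we have $f(x+h)=F_x(h)$ for all $h\in\cH_0$. Fix such an $x$. As $f$ is bounded near $x$, (F3) gives
$$
\|f(x+h)\|\le C(x)(1+\|h\|_{\wE})^k,\qquad h\in\cH_0\ .
$$
Let $(Q_m)_m\subset\cQ_0$ converge in $\cQ$. The $Z_{Q_m}$ are tight in $\wE$ by (F2) and their characteristic functionals converge, so they converge in law. The variables $f(x+Z_{Q_m})$ therefore converge in law, and they are bounded in $L^2$. Hence their expectations $P_{Q_m}F(x)$ converge. This gives the continuous extension.

\step{b)} Sufficiency: reduction to finite dimension. Let $\Psi(x)\in\mathcal C(\cQ;B)$ be the extension. It is a random variable in a separable Banach space, with norm $F^*(x)$, so it is integrable by Lemma \ref{lem-int}. Define contractions $R_n$ of $\mathcal C(\cQ;B)$ by $R_n\psi(Q)=\psi(\pi_nQ\pi_n)$. They converge strongly to the identity. By (F4) the map $Q\mapsto P_QF_n$ is
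$$
\Psi_n=\E(R_n\Psi\,|\,g_1,\dots,g_n)\ .
$$
By dominated convergence and martingale convergence, $\Psi_n\to\Psi$ in $L^1$. We can therefore choose $n_0<n_1<\cdots$ such that the polynomials $\Phi_m=F_{n_m}-F_{n_{m-1}}$ satisfy
$$
\E\,\Phi_m^*\le2^{-(k+1)m},\qquad m\ge1\ .
$$

\step{c)} Sufficiency: construction of the space. By Lemma \ref{lem-polar} and Theorem \ref{comparison} there is a closed symmetric convex set $K_m\subset\cH_{n_m}$, with $\gamma(K_m)\ge\frac12$, on which $\|\Phi_m\|\le C_k2^{-(k+1)m}$. Its gauge $q_m$ is a seminorm with Gaussian median at most $1$, so $\E q_m(G)$ is bounded by an absolute constant. Take any intermediate space $E_0$, as provided by \cite{baldi}, and put
$$
\|x\|_{\wE}=\|x\|_{E_0}+\sum_{m\ge1}2^{-m}q_m(\pi_{n_m}x),\qquad\wE=\{x\in E_0:\|x\|_{\wE}<\infty\}\ .
$$
Since the $\pi_n$ are continuous on $E_0$, the space $\wE$ is isometric to a closed subspace of the $\ell^1$-sum of $E_0$ and countably many finite dimensional spaces. So it is a separable Banach space. Its norm is $\mu$-integrable, whence $\mu(\wE)=1$. The embedding into $E$ factors through $E_0$ and is thus compact. By (F1), $\wE$ is an intermediate space.

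\step{d)} Sufficiency: continuity. By (F3),
$$
\|\Phi_m(\pi_{n_m}x)\|\le C_k2^{-(k+1)m}(1+2^m\|x\|_{\wE})^k\le C_k2^{-m}(1+\|x\|_{\wE})^k\ .
$$
Hence $F_{n_m}$ converges uniformly on bounded subsets of $\wE$. The limit is continuous, and it equals $F$ a.s.
\qed

\proof\ of Theorem \ref{main}. Clearly a) implies b), and c) is equivalent to d) by Lemma \ref{lem-polar}.

Assume b), say $|F|\le c$ a.e. on an open set $O\subset\wE$ with $\mu(O)>0$. By (F4) and quasi-invariance, for a.e. $x\in O$ we have $|F_x(h)|\le c$ for all $h\in\cH_0$ with $x+h\in O$. This includes all $h\in\cH_0$ of small $\wE$-norm. By (F3) and (F2), $F^*(x)=\sup_Q|\E F_x(Z_Q)|$ is finite. Lemma \ref{lem-int} now gives c).

Assume d). By Lemma \ref{lem-finite}, for a.e. $x$ each map $Q\mapsto D^{2j}F(x)[Q,\dots,Q]$ is a uniform limit on $\cQ_0$ of polynomials in finitely many entries of $Q$. It therefore extends continuously to $\cQ$, and Theorem \ref{vector} gives a).
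\qed

\begin{lem}\label{lem-polar} For a Wiener polynomial of degree at most $k$,
$$F^*\le\sum_{0\le j\le k/2}\|D^{2j}F\|_{\tr}\le C_kF^*\ .$$
\end{lem}
\proof. The first inequality follows from \eqref{eq-PQ}. For the second, fix $x$ and let $A=D^{2j}F(x)$. If $Q\in\cQ_0$, the polynomial $t\mapsto P_{tQ}F(x)$ is bounded by $F^*(x)$ on $[0,1]$. Looking at its coefficients we get $\|A[Q,\dots,Q]\|\le C_kF^*(x)$. The identity
$$
j!\,A[Q_1,\dots,Q_j]=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}A[Q_S,\dots,Q_S],\qquad Q_S=\sum_{i\in S}Q_i\ ,
$$
gives a bound of the same kind for distinct $Q_i\in\cQ_0$. Finally $A[U_1,\dots,U_j]$ depends only on the symmetric parts of the $U_i$, and a finite symmetric contraction is the difference of two elements of $\cQ_0$.
\qed

\begin{lem}\label{lem-int} If $\mu(F^*<\infty)>0$, then $\E F^*<\infty$.
\end{lem}
\proof. The Carbery--Wright inequality \cite[Thm.~8]{cw} states that a nonzero Banach space valued polynomial $\Phi$ of degree at most $k$ in Gaussian variables satisfies
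$$
\mu\big(\|\Phi\|<\ep\,\E\|\Phi\|\big)\le Ck\,\ep^{1/k}\ .
$$
It extends to Wiener polynomials by taking limits. Choose a sequence $(Q_i)_i$ that is norm dense in $\cQ_0$. Then $\max_{i\le m}\|P_{Q_i}F\|$ increases to $F^*$, and it is the norm of a $B^m$-valued Wiener polynomial of degree at most $k$. If its expectation tended to infinity, we would get $F^*=\infty$ a.s.
\qed

For the last lemma we extend $\|\ \|_{\tr}$ to tensors of odd order $2j+1$, by inserting in the remaining slot a vector $h\in\cH_0$ with $|h|_\cH\le1$.

\begin{lem}\label{lem-finite} A real symmetric tensor $A$ with $\|A\|_{\tr}<\infty$ is a limit, in this norm, of symmetric tensors with finitely many nonzero entries.
\end{lem}
\proof. We use induction on the order, the order $0$ being trivial. None of the following operations increases $\|\ \|_{\tr}$: inserting $e_i$ in one slot; tensoring with $e_i$ and symmetrizing; replacing $A$ by the tensor $A^{(m)}$ in which all entries having an index $\le m$ are set to $0$. Indeed, for unit vectors $h,h'$ and a contraction $U$, the matrix $h\otimes h'$ is a contraction and $|Uh|\le1$.

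Expand the polynomial $A(x,\dots,x)$ in powers of its first $m$ variables. Each term other than $A^{(m)}(x,\dots,x)$ is a monomial in these variables times a form of lower order. By the preceding remarks and the induction hypothesis, $A-A^{(m)}$ can be approximated as required. It remains to show that $\inf_m\|A^{(m)}\|_{\tr}=0$.

If not, there is $\delta>0$ with the following property. For every $N$ we can find $N$ admissible lists of arguments, supported on disjoint blocks of coordinates, on each of which $A$ is at least $\delta$. Multiply the members of each list by random signs, uniformly distributed subject to having product $1$, independently for different lists. Then add the lists slot by slot. The resulting matrices are contractions, and the resulting vector, if there is one, has norm at most $\sqrt N$. When $A$ is evaluated on them, all terms mixing different lists have mean zero. Thus $N\delta\le\sqrt N\,\|A\|_{\tr}$, which is false for large $N$.
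\qed

\section{Proof of the comparison theorem}\label{sec-comp}
\proof\ of Theorem \ref{comparison}. We may assume that $\Phi\ne0$ and that $B$ is finite dimensional. Put $\Phi^\sharp(x)=\sup_{0\le Q\le I}\|P_{-Q}\Phi(x)\|$.

\step{a)} The value at a barycenter. Let $\nu=\e^{-V}\gamma$ be a probability with $V$ convex, and let $w$ be its barycenter. We claim that
\begin{equation}\label{eq-bary}
\|\Phi(w)\|\le\int\Phi^\sharp\,d\nu\ .
\end{equation}
By Caffarelli's theorem \cite{caffarelli}, $\nu$ is the image of $\gamma$ under a $1$-Lipschitz map $T$. Let $(\beta_t)_t$ be a Brownian motion in $\R^n$ and put
$$
T_t(x)=\E\,T(x+\sqrt{1-t}\,G),\qquad M_t=T_t(\beta_t),\qquad0\le t\le1\ .
$$
Then $M$ is a martingale, $M_0=w$ and $M_1$ has law $\nu$. Also $dM_t=\sigma_t\,d\beta_t$, where $\sigma_t=\nabla T_t(\beta_t)$ is a contraction. So the quadratic variation $Q_t=\int_0^t\sigma_r\sigma_r^*\,dr$ satisfies $0\le Q_t\le I$.

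The function
$$
v(x,Q)=P_{-Q}\Phi(x)=\exp\Big(-\frac12\sum_{a,b}Q_{ab}\,\partial_a\partial_b\Big)\Phi(x)
$$
is a polynomial in $(x,Q)$, and $\partial v/\partial Q_{ab}=-\frac12\partial_a\partial_bv$. In It\^o's formula for $v(M_t,Q_t)$ the finite variation terms therefore cancel. As $M$ has all moments, this process is a martingale, and
$$
\Phi(w)=\E\big[(P_{-Q_1}\Phi)(M_1)\big]\ .
$$
This implies \eqref{eq-bary}.

\step{b)} Proof of \eqref{eq-key}. Suppose first that $W\preceq G$ takes finitely many values $w_i$, with probabilities $p_i>0$, and let $0<\lambda<1$. By Lemma \ref{lem-split} below, $\gamma=\sum_ip_i\nu_i$, where $\nu_i$ is as in a) and has barycenter $\lambda w_i$. Averaging \eqref{eq-bary} gives
$$
\E\|\Phi(\lambda W)\|\le\E\,\Phi^\sharp(G)\ .
$$
Let $\lambda\to1$. A general $W\preceq G$ is the a.s. limit of its conditional expectations on finite $\sigma$-algebras, and these are again $\preceq G$ by Jensen's inequality. Fatou's lemma gives \eqref{eq-key}. In view of \eqref{eq-PQ} we obtain $\mathcal S\le\mathcal T$.

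\step{c)} $\mathcal C\le8\mathcal S$. On the space of continuous functions of polynomial growth on $\R^n$ define
$$
p(\psi)=\inf\{\E u(G):u\ge\psi,\ u\hbox{ convex of polynomial growth}\}\ .
$$
This functional is sublinear, and it is finite because $p(\psi)\ge\psi(0)$. By the Hahn--Banach theorem there is a linear functional $\Lambda\le p$ with $\Lambda(\|\Phi\|)=p(\|\Phi\|)$. It is positive, since $p(\psi)\le0$ for $\psi\le0$, and $\Lambda(1)=1$.

Let $\chi_R$ be continuous compactly supported cutoffs, increasing in $R$ and equal to $1$ on $\{|x|\le R\}$. For each $\psi$ we have $|\psi|(1-\chi_R)\le C(1+|x|)^r/R$ with suitable $C,r$, so $\Lambda(\psi\chi_R)\to\Lambda(\psi)$. By the Riesz theorem, $\Lambda(\psi)=\E\psi(W)$ for some random vector $W$. The inequality $\Lambda\le p$ gives $W\preceq G$, as every convex function is an increasing limit of Lipschitz convex functions. Thus $p(\|\Phi\|)\le\mathcal S$.

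Choose a convex $u\ge\|\Phi\|$ with $\E u(G)\le2\mathcal S$ and let
$$
K=\{x:u(x)+u(-x)\le8\mathcal S\}\ .
$$
Markov's inequality gives $\gamma(K)\ge\frac12$, and $\|\Phi\|\le8\mathcal S$ on $K$.

\step{d)} $\mathcal T\le C_k\mathcal C$. Let $K$ be admissible, with gauge $q$, and $c=\sup_K\|\Phi\|$. Since $q(G)$ has median at most $1$, for $0\le Q\le I$ we have $\E q(Z_Q)^k\le\E q(G)^k\le C_k$. By (F3), $\Phi^*(x)\le C_kc\,(1+q(x))^k$, and Lemma \ref{lem-polar} gives $\mathcal T\le C_kc$.

Likewise (F3) and \eqref{eq-tal} give $\E\|\Phi(W)\|\le C_kc$ for every subgaussian $W$. Every $W\preceq G$ is subgaussian, so the last assertion follows.
\qed

\begin{lem}[\cite{hst}]\label{lem-split} Let $W\preceq G$ take the values $w_1,\dots,w_N$ with probabilities $p_i>0$, and let $0<\lambda<1$. Then $\gamma=\sum_ip_i\nu_i$, where $\nu_i=\e^{-V_i}\gamma$ is a probability with barycenter $\lambda w_i$ and $V_i$ is convex.
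\end{lem}
\proof. For an $N$-tuple $\ell=(\ell_i)_i$ of affine functions let
$$
L=\log\sum_ip_i\e^{\ell_i},\qquad J(\ell)=\E L(G)-\sum_ip_i\ell_i(\lambda w_i)\ .
$$
As $\E W=0$, adding the same affine function to all the $\ell_i$ does not change $J$. So it is enough to minimize $J$ on the subspace $\sum_ip_i\ell_i=0$. There the convex function $u=\max_i\ell_i$ is nonnegative, and
$$
\sum_ip_i\ell_i(\lambda w_i)=\lambda\sum_ip_i\ell_i(w_i)\le\lambda\,\E u(W)\le\lambda\,\E u(G)\ .
$$
Hence $J(\ell)\ge(1-\lambda)\E u(G)+\log\min_ip_i$. On this subspace $\E u(G)$ is continuous and positively homogeneous in $\ell$, and it vanishes only at $\ell=0$. So $J$ attains its minimum. At a minimum point, differentiating in the coefficients of $\ell_i$ gives
$$
\int\e^{\ell_i-L}\,d\gamma=1,\qquad\int x\,\e^{\ell_i-L}\,d\gamma=\lambda w_i\ .
$$
Take $V_i=L-\ell_i$. It is convex, and $\sum_ip_i\e^{-V_i}=1$.
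\qed

\section{An application: the cubic Schr\"odinger equation}\label{sec-nls}
Many equations can be solved for random data that are too rough for the usual deterministic theory. One may ask whether this only reflects a poor choice of Banach space. Chevyrev \cite{chevyrev} showed that for certain nonlinear heat equations no choice works. We consider here
$$
i\partial_tu+\Delta u=\Big(|u|^2-2\int_{\T^d}|u|^2\Big)u,\qquad u(0,y)=\sum_{n\in\Z^d}a_nz_n\e^{in\cdot y}\ ,
$$
where the torus has normalized measure, the $z_n$ are independent standard complex Gaussian variables, $a_n=\langle n\rangle^{-\alpha}$, $\langle n\rangle=(1+|n|^2)^{1/2}$ and $\alpha=s+\frac d2$. The datum has a Gaussian law on $E=H^\sigma(\T^d)$, for any fixed $\sigma<s$. We assume $s>-\frac12$, which is the subcritical range for the probabilistic scaling of Deng, Nahmod and Yue \cite{dny}.

Fix $t\ne0$ and let $\kappa(r)=\int_0^t\e^{2ir\tau}d\tau$. Up to a unimodular factor and a multiple of $|z_p|^2z_p$, the $p$-th Fourier coefficient of the cubic term of the Picard iteration at time $t$ is
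\begin{equation}\label{eq-Fp}
F_p=\sum_{l,m\ne0}\kappa(l\cdot m)\,a_{p+l}\,a_{p+m}\,a_{p+l+m}\;z_{p+l}\,z_{p+m}\,\overline z_{p+l+m}\ .
\end{equation}

\begin{theorem}\label{nls} Let $d\ge2$, $s>-\frac12$ and $t\ne0$. The series \eqref{eq-Fp} converge in $L^2$. If $s>-\frac d{4d-2}$, all the $F_p$ have continuous versions on a common intermediate space. If $s\le-\frac d{4d-2}$, then $F_0$ is essentially unbounded on every open set of positive measure of every intermediate space.
\end{theorem}

\proof. In terms of $\alpha$ the threshold is $\alpha_d=\frac{d(d-1)}{2d-1}$, and our standing assumption is $2\alpha>d-1$. We apply Theorem \ref{main} to real and imaginary parts. Implicit constants may depend on $d,s,t,p$.

We recall some facts on lattices. A lattice of rank $r$ and covolume $D$ that contains $r$ independent vectors of length $\lesssim R$ has $\lesssim R^r/D$ points in any ball of radius $R$. For a sublattice of $\Z^d$ this applies whenever $R\gtrsim D$, by Minkowski's second theorem. The integer vectors orthogonal to a primitive sublattice of $\Z^d$ form a lattice with the same covolume. Finally, for $d\ge3$ there are $\lesssim D^d$ primitive sublattices of rank $2$ and covolume at most $D$ (Schmidt \cite{schmidt}).

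\step{a)} A counting estimate. For dyadic $1\le M\le N$ let $I(N,M)$ be the set of pairs $l,m\ne0$ for which the largest of $\langle l\rangle,\langle m\rangle,\langle l+m\rangle$ lies in $[N,2N)$ and the smallest in $[M,2M)$. The middle one is then of order $N$, so the product of the three $a$'s in \eqref{eq-Fp} is $\lesssim(N^2M)^{-\alpha}$. We claim that
\begin{equation}\label{eq-count}
S:=\sum_{I(N,M)}\langle l\cdot m\rangle^{-1}\lesssim(NM)^{d-1}\log^2(2N)\ .
\end{equation}
The pairs with $|l+m|\le|l|/2$ satisfy $|l\cdot m|\ge|l|^2/2\gtrsim N^2$. They contribute $\lesssim N^{d-2}M^d\le(NM)^{d-1}$.

For the other pairs one of the two vectors, say $m$, has length at most $4M$. Write $m=jm_0$ with $j\ge1$ and $m_0$ primitive. Each value of $l\cdot m$ is taken by $\lesssim N^{d-1}/|m_0|$ vectors with $|l|\le2N$. So the sum over $l$ is $\lesssim N^{d-1}\log(2N)/|m_0|$. Since
$$
\sum_{0<|m|\le4M}\frac1{|m_0|}\lesssim\sum_{j\le4M}\Big(\frac Mj\Big)^{d-1}\lesssim M^{d-1}\log(2M)\ ,
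$$
we get \eqref{eq-count}.

\step{b)} Above the threshold. Let $F_p^{N,M}$ be the part of \eqref{eq-Fp} indexed by $I(N,M)$. Its monomials are orthogonal, apart from the symmetry $l\leftrightarrow m$, and $|\kappa(r)|\lesssim\langle r\rangle^{-1}$. Hence
$$
\|F_p^{N,M}\|_{L^2}\lesssim(N^2M)^{-\alpha}S^{1/2}\ ,
$$
which is summable over $N,M$ because $2\alpha>d-1$.

We bound the trace norm of the Hessian in two ways. One is the triangle inequality over the monomials. For the other, $F_p^{N,M}$ depends on $\lesssim N^d$ variables, so the trace norm is $\lesssim N^{d/2}$ times the Hilbert--Schmidt norm, whose mean is $\lesssim\|F_p^{N,M}\|_{L^2}$. Thus
$$
\E\|D^2F_p^{N,M}\|_{\tr}\lesssim(N^2M)^{-\alpha}\min\big(S,\,N^{d/2}S^{1/2}\big)\ .
$$
Replace the minimum by the geometric mean with weights $\frac1{2d-1}$ and $\frac{2d-2}{2d-1}$, which is $N^{\alpha_d}S^{d/(2d-1)}$. By \eqref{eq-count},
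$$
\E\|D^2F_p^{N,M}\|_{\tr}\lesssim(N^2M)^{\alpha_d-\alpha}\log^2(2N)\ .
$$
If $\alpha>\alpha_d$ this is summable, and Theorem \ref{main} applies. Countably many intermediate norms can be merged into one by adding them with positive weights that make the sum $\mu$-integrable. So one space serves for all $p$.

\step{c)} At or below the threshold. Let $\alpha\le\alpha_d$. For orthogonal $l,m\ne0$,
$$
\frac{\partial^2F_0}{\partial z_l\,\partial\overline z_{l+m}}=2t\,a_la_ma_{l+m}\,z_m\ .
$$
The trace norm of a matrix dominates the sum of the moduli of any set of entries lying in distinct rows and distinct columns. It therefore suffices to find a set $\mathcal M$ of orthogonal pairs, on which both $l$ and $l+m$ are injective, such that
\begin{equation}\label{eq-div}
\sum_{\mathcal M}a_la_ma_{l+m}=\infty\ .
\end{equation}
Indeed this gives $\E\|D^2F_0\|_{\tr}=\infty$. Then $F_0^*=\infty$ a.s. by Lemmas \ref{lem-polar} and \ref{lem-int}, and Theorem \ref{main} concludes.

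If $d=2$, let $m$ be $l$ rotated by a right angle. Then \eqref{eq-div} holds because $3\alpha\le2$.

Let $d\ge3$, let $N$ be large and $M=N^{1/(d-1)}$. By the pigeonhole principle, every $l$ with $N\le|l|<2N$ is orthogonal to an integer vector $m(l)\ne0$ with $|m(l)|\lesssim M$. The vector $n(l)=l+m(l)$ satisfies $N\le|n(l)|<4N$. We count the pairs $l\ne l'$ with $n(l)=n(l')=n$. Writing $m=m(l)$ and $m'=m(l')$, we have $m\ne m'$ and
$$
n\cdot m=|m|^2,\qquad n\cdot m'=|m'|^2\ .
$$
These relations prevent $m$ and $m'$ from being parallel. So they lie in a primitive lattice of rank $2$, of covolume $D\lesssim M^2\le N$.

There are $\lesssim D^d$ such lattices with covolume of order $D$. Each contains $\lesssim(M^2/D)^2$ pairs $(m,m')$, and each pair leaves $\lesssim N^{d-2}/D$ choices of $n$. Summing over dyadic $D$, the number of pairs $(l,l')$ is
$$
\lesssim N^{d-2}M^4\sum_{D\lesssim M^2}D^{d-3}\lesssim N^{d-2}M^{2d-2}\log N=N^d\log N\ .
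$$
By the Cauchy--Schwarz inequality, $n(l)$ takes $\gtrsim N^d/\log N$ distinct values. Keep one pair $(l,m(l))$ for each value. Each of them contributes $\gtrsim(N^2M)^{-\alpha}\ge N^{-d}$ to \eqref{eq-div}. Collecting these pairs over $N=4^i$ preserves injectivity and gives a sum $\gtrsim\sum_i1/i=\infty$.
\qed

The second half of the theorem rules out a Picard iteration with continuous cubic term in any separable Banach space of full measure continuously embedded in $E$, since such a space contains an intermediate one. The first half concerns only the Fourier coefficients of the cubic term. It is not a well-posedness result.

\section{Remarks and complements}\label{sec-rem}
\begin{rem}\rm In degree three it matters that the Hessian is evaluated at a sample point. Let $F=\sum_ic_i(g_i^3-3g_i)$ with $c\in\ell^2$. Contracting the kernel with any $h\in\cH$ gives the diagonal operator $(c_ih_i)_i$, which is of trace class. But $\|D^2F\|_{\tr}=6\sum_i|c_ig_i|$, so $F$ is continuous on some intermediate space exactly when $c\in\ell^1$.
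\end{rem}

\begin{rem}\label{rem-four}\rm In degree four a trace class Hessian is not enough. Split the coordinates into blocks $x^{(m)}$ of dimensions $n_m=m^6$, with projections $I_m$, and let
$$
F=\sum_mc_m\big(|x^{(m)}|^2-n_m\big)^2,\qquad c_m=m^{-2}n_m^{-3/2}\ .
$$
The series converges in $L^1$. The $m$-th block of the Hessian is
$$4c_m(|x^{(m)}|^2-n_m)I_m+8c_m\,x^{(m)}\otimes x^{(m)}\ ,$$
whose trace norm has mean $O(m^{-2})$. So $D^2F$ is a.s. of trace class. On the other hand $D^4F[I_m,I_m]=8c_mn_m(n_m+2)\ge8m$, and condition d) of Theorem \ref{main} fails for $j=2$.
\end{rem}

\begin{rem}\rm For vector valued polynomials, continuity in $Q$ cannot be weakened to boundedness. With the same blocks, consider the $c_0$-valued polynomial $F=(|x^{(m)}|^2/n_m-1)_m$. We have $\|P_QF-F\|\le1$ on $\cQ_0$, so $F^*<\infty$ a.s. Equality holds for $Q=I_m$, and $I_m\to0$ in $\cQ$. By Theorem \ref{vector}, $F$ is continuous on no intermediate space.
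\end{rem}

\begin{rem}\rm Theorem \ref{comparison} constrains the moment tensors of subgaussian vectors; for an earlier use of Talagrand's theorem on these tensors see \cite{dhpt}. Let $\Phi(x)=A(x,\dots,x)$ be a real form of degree $k$ on $\R^n$. We have $\|D^{2j}\Phi\|_{\tr}\le n^{j/2}\|D^{2j}\Phi\|_{\rm HS}$. In the Hermite expansion of $D^{2j}\Phi$ each trace costs a factor at most $\sqrt n$ in Hilbert--Schmidt norm. Hence $\mathcal T\le C_kn^{\lfloor k/2\rfloor/2}\|A\|_{\rm HS}$. By duality, any two independent subgaussian vectors of $\R^n$ satisfy
$$
\big|\E\langle W,W'\rangle^k\big|\le\|\E W^{\otimes k}\|_{\rm HS}\,\|\E W'^{\otimes k}\|_{\rm HS}\le C_k\,n^{\lfloor k/2\rfloor}\ .
$$
For odd $k$ this gains a factor $\sqrt n$ over the obvious bound, although neither symmetry nor independence of the coordinates is assumed. For odd $k\ge3$ the order is attained when the coordinates are i.i.d., bounded and centered, with nonzero third moment.
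\end{rem}

\begin{rem}\rm The norm in Theorem \ref{main} comes from the Hahn--Banach theorem and is not explicit. It would be interesting to have a concrete one in Theorem \ref{nls}, and to know how the threshold moves for the higher Picard terms.
\end{rem}

\end{document}
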